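# When the generalized quasi-Newton method terminates with arbitrary positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akbari's generalized quasi-Newton method takes its directions from the Goldstein $\epsilon$-subdifferential of a locally Lipschitz function $f$ with a bounded level set. Its accumulation points are known to be $\epsilon$-stationary if the matrices and their inverses are uniformly bounded. We allow arbitrary positive definite matrices and give conditions under which the method, with exact subproblems, reaches an exactly $\epsilon$-stationary point in a number of iterations bounded independently of the matrices. For the step length $\epsilon/2$ and coercive $f$, this happens for all $\epsilon$ and all starting points if and only if $f$ is not locally invariant along a direction near any noncritical point. With the same step, it happens for $f+\frac{\sigma}{2}\|\cdot\|^2$ for all but finitely many $\sigma\ge0$, with an explicit bound and no structural assumption on $f$. For semialgebraic $f$, termination outside a finite set of weights also holds for longer steps that do at least as well as the step $\epsilon$. This covers the unmodified BFGS update with suitable Wolfe steps, and it fails for some $C^2$ functions.

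**AMS(2010):** 49J52; 90C53; 90C26.

**Keywords:** Quasi-Newton method; Goldstein subdifferential; Finite termination; Locally Lipschitz functions; Semialgebraic functions.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$

where $f$ is locally Lipschitz and the level set $\mathcal L=\{x:f(x)\le f(x_1)\}$ of the starting point is bounded. Goldstein [11] proposed to move against the shortest vector of the $\epsilon$-subdifferential $\partial_\epsilon f(x)$. Practical versions of his method are given in [14], and complexity bounds for finding an $\epsilon$-subgradient of norm at most $\eta>0$ in [8, 20].

Akbari [1] measures the shortest vector in the metric of a quasi-Newton matrix $B_k$. The main result there, [1, Theorem 1], says that every accumulation point $x^*$ satisfies $0\in\partial_\epsilon f(x^*)$. Its proof uses the standing assumption

$$mI\preceq B_k\preceq MI\quad\text{for all }k,\qquad 0<m\le M.\tag{2}$$

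Quasi-Newton formulas do not guarantee (2). The general convergence theorems known to us therefore interfere with the update. Curtis and Que [4] safeguard the matrices. Curtis, Robinson and Zhou [5] avoid (2) by damping the secant pairs, and obtain stationarity along a subsequence.

The classical BFGS method, which uses one gradient and no safeguard, converges on smooth convex functions [16] and is often effective on nonsmooth ones [12]. It can fail on smooth nonconvex functions [6]. Xie [19] recently proved its convergence on several classes of nonsmooth convex functions, and also showed that it can fail on a convex polyhedral function.

Here we keep the direction subproblem of [1] and assume nothing about $B_k$ except symmetry and positive definiteness. We use either the short step $\epsilon/2$, or a long step that does at least as well as the step $\epsilon$. Some restriction on the step is necessary, since the Wolfe conditions alone allow failure on $\|x\|^2/2$. In the following results, *termination* means that a point with $0\in\partial_\epsilon f(x_k)$ is reached within a number of iterations bounded independently of the matrices. We write $f_\sigma=f+\frac\sigma2\|\cdot\|^2$; when the method is applied to $f_\sigma$, stationarity refers to $f_\sigma$.

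1. For short steps, we characterize the coercive functions for which the conclusion of [1, Theorem 1] holds without (2), for all $\epsilon$ and $x_1$. For exactly these functions the method always terminates (Theorem 1).
2. For short steps and every $f$ as in (1), the method terminates on $f_\sigma$ for all $\sigma\ge0$ outside a finite set. For $\sigma>0$ below a problem-dependent threshold it takes $O(n\Delta_\sigma/(\sigma\epsilon^2))$ steps, where $\Delta_\sigma$ measures the initial gap (Theorem 2). The function $f_\sigma$ need not be convex or weakly convex.
3. For long steps and semialgebraic $f$, the method terminates on $f_\sigma$ for all $\sigma\ge0$ outside a finite set depending only on $f$ (Theorem 3). Long steps can be chosen to satisfy the Wolfe conditions, so this covers the BFGS and DFP updates with ordinary secant pairs and no damping, skipping or restarting.

In these cases assumption (2) disappears, and the asymptotic conclusion becomes a finite one. The reason is that the search direction decreases $f$ on a whole ball. It can make little progress only if $f$ is almost flat along it, and this is a property of $f$ rather than of $B_k$.

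Section 2 collects the tools. Section 3 states the method, and Section 4 proves the theorems. Section 5 treats the line search and inexact subproblems. Section 6 gives examples that show the limits of the results.

## 2 Preliminaries

The norm is Euclidean, and $\mathbb B(x,r)$ is the closed ball. The Clarke subdifferential is denoted by $\partial f$, and

$$\partial_\epsilon f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\epsilon)}\partial f(y).$$

This set is convex and compact. A point $x$ is *critical* if $0\in\partial f(x)$, and *$\epsilon$-stationary* if $0\in\partial_\epsilon f(x)$. We use two standard facts [3].

- *Mean value theorem.* For any $p,q$, we have $f(q)-f(p)=\xi^T(q-p)$ for a subgradient $\xi$ at some point of $[p,q]$.
- *Upper semicontinuity.* If $x_j\to x$, $\epsilon_j\to0$ and $\xi_j\in\partial_{\epsilon_j}f(x_j)$, then $\operatorname{dist}(\xi_j,\partial f(x))\to0$.

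We also use the following facts on semialgebraic sets [9]. A set defined from semialgebraic sets by a first-order formula is semialgebraic. An infinite semialgebraic subset of $\mathbb R$ contains an interval. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is $C^1$ outside a finite set. If it is positive on $(0,\infty)$, then it is at least $t^p$ for some $p$ and all small $t>0$.

Finally, let $f$ be locally Lipschitz and semialgebraic, and let $x(\cdot)$ be a $C^1$ curve. Then, for almost every $t$,

$$\frac{d}{dt}f(x(t))=\xi^Tx'(t)\quad\text{for all }\xi\in\partial f(x(t)).\tag{3}$$

This chain rule is [7, Theorem 5.8], and it rests on [2].

Let $d$ be a unit vector. We call $d$ an *$\epsilon$-descent direction* at $x$ if $\xi^Td<0$ for all $\xi\in\partial_\epsilon f(x)$. We say that $f$ is *nonincreasing along $d$* on a ball if $f(p+td)\le f(p)$ whenever $t\ge0$ and both points lie in the ball. Two kinds of degeneracy will matter.

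**Definition 1.** The function $f$ is *cylindrical at $x$* if, on some ball around $x$, it is constant on all segments parallel to some fixed unit vector. A pair $(x,d)$ with $\|d\|=1$ is a *flat pair* of $f$ if, for some $\tau>0$, the function $f$ is nonincreasing along $d$ on $\mathbb B(x,2\tau)$ and constant on $[x-\tau d,x+\tau d]$.

## 3 Generalized quasi-Newton method with arbitrary matrices

Throughout, $r=\epsilon/2$. Steps 1 and 2 below are those of [1, Algorithm 1].

**Algorithm 1**

**Step 0 (Initialization).** Choose $\epsilon>0$ and $x_1$, and set $k=1$.

**Step 1 (Subproblem).** Choose any symmetric positive definite $B_k$, put $H_k=B_k^{-1}$, and compute

$$v_k=\arg\min\{\xi^TH_k\xi:\ \xi\in\partial_\epsilon f(x_k)\}.\tag{4}$$

**Step 2 (Stopping test).** If $v_k=0$, stop. Otherwise put $d_k=-H_kv_k/\|H_kv_k\|$.

**Step 3 (Step length).** Use one of the following rules throughout the run:

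- **(S)** $\alpha_k=\epsilon/2$;
- **(L)** any $\alpha_k\ge\epsilon$ with $f(x_k+\alpha_kd_k)\le f(x_k+\epsilon d_k)$.

**Step 4 (Update).** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$, and go to Step 1.

The algorithm stops exactly when $x_k$ is $\epsilon$-stationary. The matrices may depend on $f$ and on the whole history. Our first lemma identifies the directions that they can produce. Part (a) is the descent property of [1, 11].

**Lemma 1.** *(a) If $v_k\ne0$, then $\xi^Td_k\le v_k^Td_k<0$ for all $\xi\in\partial_\epsilon f(x_k)$. Hence*

$$f(p+td_k)\le f(p)+t\,v_k^Td_k\quad\text{whenever } t\ge0 \text{ and } p,\ p+td_k\in\mathbb B(x_k,\epsilon).$$

*(b) Every $\epsilon$-descent direction at $x_k$ equals $d_k$ for some choice of $B_k$.*

*Proof.* A vector $v\in\partial_\epsilon f(x_k)$ solves (4) if and only if $\xi^TH_kv\ge v^TH_kv$ for all $\xi\in\partial_\epsilon f(x_k)$. Together with the mean value theorem, this gives (a).

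For (b), let $d$ be an $\epsilon$-descent direction, and let $v$ maximize $\xi^Td$ over $\partial_\epsilon f(x_k)$. Then $v^Td<0$. The matrix

$$H_k=I-\frac{vv^T}{\|v\|^2}+\frac{dd^T}{|v^Td|}$$

is positive definite and satisfies $H_kv=-d$. The optimality condition holds by the choice of $v$, so $v_k=v$ and $d_k=d$. □

To measure the progress of short steps we use the average

$$F(x)=\frac1{V}\int_{\mathbb B(x,r)}f(p)\,dp,\qquad V=\operatorname{vol}\mathbb B(0,r).$$

Such averages are classical in nonsmooth optimization [10], and they are used to prove Goldstein stationarity in [13]. Here $F$ enters only the analysis. Define

$$E=\{(x,d):x\in\mathcal L,\ \|d\|=1,\ f\text{ is nonincreasing along }d\text{ on }\mathbb B(x,\epsilon)\},$$

$$\Gamma_S(x,d)=F(x)-F(x+rd),\qquad \Gamma_L(x,d)=f(x)-f(x+\epsilon d).$$

Since $\mathcal L$ is compact, $f$ attains its minimum. Put $\Delta=\max_{\mathbb B(x_1,r)}f-\min f$. The next lemma reduces termination to the positivity of $\Gamma_S$ or $\Gamma_L$.

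**Lemma 2.** *The set $E$ is compact, and $\Gamma_S,\Gamma_L$ are continuous and nonnegative on it. All pairs $(x_k,d_k)$ lie in $E$. Moreover:*

*(a) If rule (S) is used and $\Gamma_S(x_k,d_k)\ge\gamma>0$ for all $k$, there are at most $\Delta/\gamma$ steps. If rule (L) is used and $\Gamma_L(x_k,d_k)\ge\gamma>0$ for all $k$, there are at most $(f(x_1)-\min f)/\gamma$ steps.*

*(b) If $(x,d)\in E$ and $\Gamma_S(x,d)=0$, then $f$ is cylindrical at $x$.*

*(c) If $(x,d)\in E$ and $\Gamma_L(x,d)=0$, then $(x+rd,d)$ is a flat pair.*

*Proof.* Let $(y_i,e_i)\in E$ tend to $(x,d)$. If $t\ge0$ and $p,p+td$ lie in the interior of $\mathbb B(x,\epsilon)$, then $f(p+te_i)\le f(p)$ for large $i$. By continuity, $(x,d)\in E$. Thus $E$ is closed, and it is bounded.

Continuity of $\Gamma_S,\Gamma_L$ and the inequality $\Gamma_L\ge0$ are clear. Also,

$$\Gamma_S(x,d)=\frac1V\int_{\mathbb B(x,r)}\big(f(p)-f(p+rd)\big)\,dp,\tag{5}$$

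and the integrand is nonnegative for $(x,d)\in E$. By Lemma 1(a), both rules decrease $f$, and $(x_k,d_k)\in E$.

Part (a) follows by summing the decreases of $F$ or of $f$, since $F\ge\min f$.

In (b), the continuous integrand in (5) vanishes identically. By monotonicity, $f$ is constant on $[p,p+rd]$ for every $p\in\mathbb B(x,r)$. So it is constant on all segments parallel to $d$ in $\mathbb B(x,r/2)$.

In (c), monotonicity shows that $f$ is constant on $[x,x+\epsilon d]$. Definition 1 then holds with $\tau=\epsilon/4$. □

## 4 Finite termination and global convergence

We first determine when (2) can be dropped under rule (S).

**Theorem 1.** *Let $f$ be locally Lipschitz and let $\mathcal L$ be bounded. Suppose that $f$ is cylindrical at no noncritical point of $\mathcal L$. Then there is $N=N(f,x_1,\epsilon)$ such that Algorithm 1 with rule (S) stops at an $\epsilon$-stationary point after at most $N$ steps, for every choice of the matrices.*

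*If $f$ is locally Lipschitz and coercive, the following statements about rule (S) are equivalent.*

*(i) $f$ is cylindrical at no noncritical point.*

*(ii) For all $\epsilon$ and $x_1$, the number of steps is bounded independently of the matrices.*

*(iii) For all $\epsilon$, $x_1$ and $\{B_k\}$, either the algorithm stops or every accumulation point of $\{x_k\}$ is $\epsilon$-stationary.*

*Proof.* Let $E'$ be the closure of the set of pairs $(x,d)$ such that $x\in\mathcal L$ and $d$ is an $\epsilon$-descent direction at $x$. It is a compact subset of $E$ and contains every $(x_k,d_k)$. If it is empty, no step is taken.

If $(x,d)\in E'$, then $x$ is within distance $\epsilon$ of a point that is not $\epsilon$-stationary, so $x$ is not critical. By the hypothesis and Lemma 2(b), $\Gamma_S(x,d)>0$. Hence $\gamma=\min_{E'}\Gamma_S>0$, and Lemma 2(a) gives $N=\Delta/\gamma$. This also proves (i)⇒(ii). The implication (ii)⇒(iii) is immediate.

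Suppose that (i) fails, so that $f$ is cylindrical along a unit vector $u$ at a noncritical point $p$. By separation and upper semicontinuity, there are $\epsilon>0$ and a vector $e$ with

$$\xi^Tu=0,\qquad \xi^Te<0\qquad\text{for all }\xi\in\partial_{2\epsilon}f(p).$$

Subtracting a multiple of $u$ and normalizing, we may assume that $e$ is a unit vector orthogonal to $u$. Put $x_1=p$, $\theta_k=2^{-k}$ and

$$d_k=(-1)^k(\cos\theta_k)u+(\sin\theta_k)e,\qquad x_{k+1}=x_k+rd_k.$$

The partial sums of $(-1)^k\cos\theta_k$ have modulus at most $1+\sum\theta_k^2/2=7/6$. Those of $\sin\theta_k$ are at most $1$. Hence all $x_k$ lie in $\mathbb B(p,\epsilon)$.

For every $x$ in this ball, $\partial_\epsilon f(x)\subset\partial_{2\epsilon}f(p)$. So each $d_k$ is an $\epsilon$-descent direction at $x_k$, and no point of the ball is $\epsilon$-stationary. By Lemma 1(b), the sequence is a run of Algorithm 1, and it violates (iii). □

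Condition (i) excludes, for instance, coercive piecewise affine functions of two or more variables. We now show that a quadratic term removes the obstruction for every $f$. The idea is that if $f_\sigma$ is almost constant along $d$ on a ball, then $-\sigma$ is almost an eigenvalue of an averaged Hessian of $f$. Finitely many such Hessians suffice for a bounded region.

**Lemma 3.** *Let $f$ be locally Lipschitz and let $R,\epsilon>0$. There is a set $\Sigma=\Sigma(f,R,\epsilon)\subset\mathbb R$ with*

$$|\Sigma|\le n\big(1+4(n+1)(1+2R/\epsilon)\big)^n$$

*and the following property. If $\|x\|\le R$ and $f_\sigma$ is nonincreasing along a unit vector $d$ on $\mathbb B(x,\epsilon)$, then the quantity $\Gamma_S$ of $f_\sigma$ satisfies*

$$\Gamma_S(x,d)\ge\frac{\epsilon^2}{22(n+1)}\operatorname{dist}(\sigma,\Sigma).\tag{6}$$

*Proof.* Put $\beta=r/(2n+2)$ and

$$\varphi(p)=\min\{\beta,\max\{0,\,r-\beta-\|p\|\}\}.$$

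This function is $1$-Lipschitz, vanishes outside $\mathbb B(0,r-\beta)$, and equals $\beta$ on $\mathbb B(0,r-2\beta)$. Therefore

$$J:=\int\varphi\ \ge\ \beta\Big(1-\frac1{n+1}\Big)^nV\ \ge\ \frac{\beta V}{\mathrm e}.$$

Choose points $a_1,\dots,a_K$ such that the balls $\mathbb B(a_i,\beta)$ cover $\mathbb B(0,R+r)$. The usual volume argument allows $K\le(1+2(R+r)/\beta)^n$. Define

$$A_i=-\frac1J\int\nabla\varphi(p-a_i)\,\nabla f(p)^T\,dp,$$

where the gradients exist almost everywhere.

Each $A_i$ is symmetric. Indeed, for a smooth compactly supported $\psi$,

$$\int\partial_j\psi\,\partial_lf=-\int f\,\partial_j\partial_l\psi=\int\partial_l\psi\,\partial_jf,$$

and the equality of the outer terms passes to $\varphi(\cdot-a_i)$ by mollification. Let $\Sigma$ consist of the eigenvalues of $-A_1,\dots,-A_K$. Its cardinality is at most $nK$, which is the stated bound.

Integration by parts gives $-\int\nabla\varphi(p-a_i)\,p^Tdp=JI$. Since $\nabla f_\sigma(p)=\nabla f(p)+\sigma p$, we obtain

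$$(A_i+\sigma I)d=-\frac1J\int\nabla\varphi(p-a_i)\,\big(\nabla f_\sigma(p)^Td\big)\,dp.\tag{7}$$

Let $0\le t\le r$, and choose $a_i$ within distance $\beta$ of $x+td$. The support of $\varphi(\cdot-a_i)$ lies in $\mathbb B(x+td,r)\subset\mathbb B(x,\epsilon)$. On this ball, $\nabla f_\sigma^Td\le0$ almost everywhere. The symmetry of $A_i$ and (7) now give

$$\operatorname{dist}(\sigma,\Sigma)\le\|(A_i+\sigma I)d\|\le\frac{\mathrm e}{\beta V}\int_{\mathbb B(x+td,r)}\big(-\nabla f_\sigma^Td\big)=-\frac{\mathrm e}{\beta}\,\frac{d}{dt}F_\sigma(x+td),$$

where $F_\sigma$ is the average of $f_\sigma$. Integrate over $0\le t\le r$. Since $r\beta/\mathrm e=\epsilon^2/(8\mathrm e(n+1))$ and $8\mathrm e<22$, inequality (6) follows. □

**Theorem 2.** *Let $f$ be locally Lipschitz, let $\mathcal L\subset\mathbb B(0,R)$, and let $\Sigma$ be the finite set of Lemma 3. Let $\sigma\ge0$ and $\sigma\notin\Sigma$. For every choice of the matrices, Algorithm 1 with rule (S), applied to $f_\sigma$, stops at an $\epsilon$-stationary point of $f_\sigma$ after at most*

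$$\frac{22(n+1)\,\Delta_\sigma}{\epsilon^2\operatorname{dist}(\sigma,\Sigma)}$$

*steps, where $\Delta_\sigma=\max_{\mathbb B(x_1,r)}f_\sigma-\min f_\sigma$. In particular, there is $\sigma_0=\sigma_0(f,R,\epsilon)>0$ such that for all $0<\sigma\le\sigma_0$ there are at most $22(n+1)\Delta_\sigma/(\sigma\epsilon^2)$ steps.*

*Proof.* If $\|x\|>R$, then $f(x)>f(x_1)$ and $\|x\|>\|x_1\|$, so $f_\sigma(x)>f_\sigma(x_1)$. Thus the level set of $f_\sigma$ lies in $\mathbb B(0,R)$. The first bound follows from Lemmas 2(a) and 3.

Let $\sigma_0$ be half the least positive element of $\Sigma$, or $1$ if there is none. Then $\operatorname{dist}(\sigma,\Sigma)\ge\sigma$ for $0<\sigma\le\sigma_0$. □

Under rule (L) the average $F$ need not decrease, and we must exclude flat pairs. The next lemma does this. It resembles Sard's theorem, and like that theorem it fails for functions of low smoothness (Example 3).

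**Lemma 4.** *If $f$ is locally Lipschitz and semialgebraic, then the set*

$$\Sigma_f=\{\sigma\in\mathbb R: f_\sigma\text{ has a flat pair}\}$$

*is finite.*

*Proof.* The set is semialgebraic. Suppose that it contains an open interval $I$. Select semialgebraically a flat pair $(x(\sigma),d(\sigma))$ of $f_\sigma$ and a radius $\tau(\sigma)$ as in Definition 1. Put $c(\sigma)=f_\sigma(x(\sigma))$. After shrinking $I$, all these maps are $C^1$, and $\tau(\sigma)\ge\tau$ for a constant $\tau>0$. Then

$$f_\sigma\big(x(\sigma)+td(\sigma)\big)=c(\sigma)\qquad(\sigma\in I,\ |t|\le\tau).\tag{8}$$

Choose $\bar\sigma\in I$ at which (3) holds for the curve $x(\cdot)$. Put $g=f_{\bar\sigma}$, and write $x,d,c,x',d',c'$ for the values and derivatives at $\bar\sigma$. Define

$$\chi(t)=c'-\tfrac12\|x+td\|^2 .$$

We have $g=f_{\bar\sigma+h}-\frac h2\|\cdot\|^2$. So (8) and the local Lipschitz continuity of $g$ give, as $h\to0$ from either side,

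$$g\big(x+td+h(x'+td')\big)=c+h\chi(t)+o(h)\qquad(|t|\le\tau).\tag{9}$$

In particular, the derivative of $g(x(\cdot))$ at $\bar\sigma$ is $\chi(0)$. Since $\partial g(x)=\partial f(x)+\bar\sigma x$, the chain rule (3) yields

$$\xi^Tx'=\chi(0)\quad\text{for all }\xi\in\partial g(x).\tag{10}$$

For small $h>0$, consider the two points

$$p_h=x+h(x'-\tau d'),\qquad q_h=x-h(x'+\tau d').$$

The function $g$ is nonincreasing along $d$ on $\mathbb B(x,2\tau)$. Using (9) with $t=-\tau$, and then with $t=\tau$ and $-h$ in place of $h$, we get

$$g(p_h)\le g(p_h-\tau d)=c+h\chi(-\tau)+o(h),$$

$$g(q_h)\ge g(q_h+\tau d)=c-h\chi(\tau)+o(h).$$

On the other hand, $p_h-q_h=2hx'$. The mean value theorem, upper semicontinuity and (10) give

$$g(p_h)-g(q_h)=2h\chi(0)+o(h).$$

Hence $2\chi(0)\le\chi(-\tau)+\chi(\tau)$. But $\|d\|=1$, so the right side equals $2\chi(0)-\tau^2$. This is a contradiction. □

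**Theorem 3.** *Let $f$ be locally Lipschitz, let $\mathcal L$ be bounded, and let Algorithm 1 use rule (L).*

*(a) If $f$ has no flat pair, then for every $\epsilon>0$ the algorithm stops at an $\epsilon$-stationary point. The number of steps is bounded independently of the matrices and of the step lengths.*

*(b) If $f$ is semialgebraic, then the conclusion of (a) holds for $f_\sigma$ for every $\sigma\ge0$ outside the finite set $\Sigma_f$, and in particular for all sufficiently small $\sigma>0$. For each such $\sigma$, there are $C$ and $p$, depending only on $f,\sigma,x_1$, such that the number of steps is at most $C\epsilon^{-p}$ for all sufficiently small $\epsilon$.*

*Proof.* Put $\gamma(\epsilon)=\min\{1,\inf_E\Gamma_L\}$. In case (a), Lemma 2(c) and compactness give $\gamma(\epsilon)>0$. By Lemma 2(a), there are at most $(f(x_1)-\min f)/\gamma(\epsilon)$ steps.

In case (b), the level set of $f_\sigma$ is bounded, as in the proof of Theorem 2. By Lemma 4, part (a) applies to $f_\sigma$. The corresponding function $\gamma$ is positive and is defined by a first-order formula. Hence it is semialgebraic, and $\gamma(\epsilon)\ge\epsilon^p$ for some $p$ and all small $\epsilon$. □

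Letting both $\sigma$ and $\epsilon$ tend to zero gives critical points of $f$ itself.

**Corollary 1.** *Let $f$ be locally Lipschitz with $\mathcal L$ bounded, place the origin at $x_1$, and let $\epsilon_j\downarrow0$. There is a countable set $\Sigma^*$ with the following property. Let $\sigma_j\downarrow0$ with $\sigma_j\notin\Sigma^*$. Put $z_0=x_1$, and let $z_j$ be the output of Algorithm 1 for $f_{\sigma_j}$, started at $z_{j-1}$, with radius $\epsilon_j$, rule (S) and arbitrary matrices. Then every stage is finite, $\{z_j\}$ is bounded, and all its accumulation points are critical for $f$.*

*If $f$ is semialgebraic, the same holds with rule (L) and the finite set $\Sigma^*=\Sigma_f$.*

*Proof.* Let $\mathcal L\subset\mathbb B(0,R)$, and for rule (S) take $\Sigma^*=\bigcup_j\Sigma(f,R,\epsilon_j)$. Each stage decreases its objective, and the weights decrease. By induction, $f_{\sigma_j}(z_{j-1})\le f(x_1)$, so the level set of stage $j$ lies in $\mathcal L$. The stage is finite by Lemmas 2(a) and 3, or by Lemma 4 and Theorem 3(a).

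From $0\in\partial_{\epsilon_j}f_{\sigma_j}(z_j)$ we get $\operatorname{dist}(0,\partial_{\epsilon_j}f(z_j))\le\sigma_j(R+\epsilon_j)\to0$. Upper semicontinuity completes the proof. □

## 5 Line search and approximate directions

Rule (L) compares a trial value with an earlier one, as the bracketing line search of [15] does. It is compatible with the Wolfe conditions of [1, Section 5]. Fix $0<c_1<c_2<1$.

**Proposition 1.** *If $v_k\ne0$, there are a step $\alpha$ satisfying (L) and a subgradient $\xi^+\in\partial f(x_k+\alpha d_k)$ with*

$$f(x_k+\alpha d_k)\le f(x_k)+c_1\alpha\,v_k^Td_k,\qquad (\xi^+)^Td_k\ge c_2\,v_k^Td_k .$$

*For every $\xi\in\partial f(x_k)$, the pair $s=\alpha d_k$, $y=\xi^+-\xi$ satisfies $s^Ty>0$.*

*Proof.* Put $\delta=-v_k^Td_k>0$ and $\psi(t)=f(x_k+td_k)+c_1\delta t$. Since $f$ is bounded below, $\psi$ has a minimizer $\alpha$ on $[\epsilon,\infty)$. By Lemma 1(a), $\psi(\alpha)\le\psi(\epsilon)\le f(x_k)$. This gives (L) and the first inequality.

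The right difference quotients of $\psi$ at $\alpha$ are nonnegative. So the Clarke directional derivative of $f$ at $x_k+\alpha d_k$ along $d_k$ is at least $-c_1\delta$. It is attained by a subgradient $\xi^+$. Finally, $\xi^Td_k\le-\delta$, so $y^Td_k\ge(1-c_1)\delta>0$. □

With these steps, the BFGS and DFP formulas can be applied at every iteration and preserve positive definiteness. Theorem 3 applies to the resulting methods.

Problem (4) cannot usually be solved exactly. As in [1, 14], one can instead collect subgradients until a trial direction passes a descent test. We use the aggregation step of Wolfe [18] and a slowly growing list of tests.

Enumerate as $(w_j,t_j)$, $j\ge1$, all pairs in $\epsilon\mathbb Q^n\times\epsilon\mathbb Q$ with $t_j>0$ and $\|w_j\|+t_j\le\epsilon$. Let the first two be $(0,\epsilon)$ and $(0,r)$. Fix a tolerance $\eta>0$.

**Algorithm 2** (replaces (4) and Step 2 at iteration $k$)

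1. Choose $v\in\partial f(x_k)$.
2. If $\|v\|\le\eta$, stop the whole method. Otherwise put $d=-H_kv/\|H_kv\|$.
3. If $f(x_k+w_j+t_jd)-f(x_k+w_j)\le c_1t_jv^Td$ for all $j\le k+1$, return $d_k=d$.
4. Otherwise find $\xi\in\partial_\epsilon f(x_k)$ with $\xi^Td\ge c_2v^Td$. Replace $v$ by the point of $[v,\xi]$ of least $H_k$-norm, and go to 2.

By the mean value theorem, a suitable $\xi$ exists on any segment that fails its test. We assume a routine that finds one. The same task occurs in [1, 8, 14]. The next result shows that finite termination survives, although we claim no iteration bound for this version.

**Proposition 2.** *Suppose that rule (S) is used and $\Gamma_S>0$ on $E$, or that rule (L) is used and $\Gamma_L>0$ on $E$. These conditions hold for the objectives of Theorems 2 and 3, respectively. The first also holds if $f$ is cylindrical at no point of $\mathcal L$. Then, for arbitrary matrices, the method with Algorithm 2 finds $x_k$ and $v\in\partial_\epsilon f(x_k)$ with $\|v\|\le\eta$ after finitely many inner and outer iterations.*

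*Proof.* Fix $k$, write $|v|^2=v^TH_kv$, and let $G$ be the maximum of $|\cdot|$ on $\partial_\epsilon f(x_k)$. In line 4 we have $\xi^TH_kv\le c_2|v|^2$. For $\lambda=(1-c_2)|v|^2/(4G^2)\in(0,1)$, this gives

$$|v+\lambda(\xi-v)|^2\le|v|^2-\frac{(1-c_2)^2|v|^4}{4G^2}.$$

While $\|v\|>\eta$, the decrease is bounded away from zero. Hence each inner loop is finite.

Suppose that there are infinitely many outer iterations. The first two tests show that $f(x_k)$ decreases, so a subsequence of $(x_k,d_k)$ tends to some $(x,d)$ with $x\in\mathcal L$. Each test is eventually imposed. By density and continuity,

$$f(x+w+td)\le f(x+w)\quad\text{whenever } t>0 \text{ and } \|w\|+t<\epsilon .$$

Dividing segments in the interior of $\mathbb B(x,\epsilon)$ into short pieces, we conclude that $(x,d)\in E$.

Under (L), we have $0\le\Gamma_L(x_k,d_k)\le f(x_k)-f(x_{k+1})\to0$, so $\Gamma_L(x,d)=0$.

Under (S), fix $w\in\epsilon\mathbb Q^n$ with $\|w\|\le r$. The test $(w,r)$ shows that $f(x_k+w)$ is eventually decreasing. It is bounded below, so its differences tend to zero, and $f(x+w+rd)=f(x+w)$. By density and (5), $\Gamma_S(x,d)=0$.

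Both cases contradict the hypothesis. □

## 6 Examples

By Lemma 1(b), any sequence of $\epsilon$-descent directions is produced by suitable matrices. It is therefore enough to specify the directions.

**Example 1 (the order $1/(\sigma\epsilon^2)$ in Theorem 2 is attained).** For $x=(u,w)\in\mathbb R^2$, let $f(x)=\max\{w,\|x\|-5\}$. Then $f=w$ for $\|x\|<5/2$. Let $\epsilon\le1/2$, $0<\sigma\le1/4$ and $x_1=0$. Take

$$d_k=\big((-1)^k\cos\theta,\,-\sin\theta\big),\qquad \sin\theta=4\sigma\epsilon,$$

with rule (S). While $w_k\ge-1$, the points of $\mathbb B(x_k,\epsilon)$ satisfy $|u|\le3\epsilon/2$ and $|w|\le3/2$. There $\nabla f_\sigma=(\sigma u,1+\sigma w)$, so

$$\nabla f_\sigma^Td_k\le\tfrac32\sigma\epsilon-\tfrac58\cdot4\sigma\epsilon<0 .$$

Each step lowers $w$ by $2\sigma\epsilon^2$. Hence there are at least $1/(2\sigma\epsilon^2)$ steps, while $\Delta_\sigma\le3$.

**Example 2 (the Wolfe conditions cannot replace rule (L)).** Let $f=\|x\|^2/2$ on $\mathbb R^2$, so that $\partial_\epsilon f(x)=\mathbb B(x,\epsilon)$. Let $\|x_1\|=3\epsilon$ and $\delta_k=2^{-k}\epsilon$. Choose a unit vector $d_k$ with $x_k^Td_k=-\epsilon-\delta_k$, and take $\alpha_k=2\epsilon$. Then

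$$v_k^Td_k=-\delta_k,\qquad f(x_{k+1})-f(x_k)=-\alpha_k\delta_k,\qquad \nabla f(x_{k+1})^Td_k=\epsilon-\delta_k>0 .$$

Both Wolfe conditions hold. Moreover, $\|x_k\|^2\ge9\epsilon^2-4\epsilon\sum_j\delta_j=5\epsilon^2$. So $d_k$ always exists, and no accumulation point is $\epsilon$-stationary. Adding $\frac\sigma2\|x\|^2$ with $\sigma\ge0$ only rescales this objective.

**Example 3 (semialgebraicity cannot be dropped from Theorem 3(b)).** We construct a coercive $f\in C^2(\mathbb R^5)$ with the following property. For $\epsilon=1/4$ and every $\sigma\in[0,1]$, some starting point and some matrices give an infinite run on $f_\sigma$ under rule (L), with no $\epsilon$-stationary accumulation point.

Whitney [17] constructed a function $s\in C^2(\mathbb R^3)$ that is not constant on a compact arc $P$ of critical points. We normalize it so that $s(P)=[0,1]$. For $p\in P$, put

$$a(p)=\big(1,\ p,\ \|p\|^2/2\big)\in\mathbb R^5 .$$

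Write $z=(t,y,h)\in\mathbb R\times\mathbb R^3\times\mathbb R$, and let $Q=\bigcup_{p\in P}\mathbb B(-a(p),1/2)$. This set is compact, and $t\le-1/2$ on it. Near $Q$, define

$$f(z)=-\frac12\,s(y/t)\,\|z\|^2-K\Big(h-\frac{\|y\|^2}{2t}\Big),$$

where $K$ is a large constant. Since $Q$ and $-Q$ are disjoint, $f$ extends to an even, coercive $C^2$ function.

Given $\sigma\in[0,1]$, choose $p\in P$ with $s(p)=\sigma$. Put $g=f_\sigma$, $a=a(p)$ and $q=y/t$. On $Q$,

$$\nabla g(z)^Ta=(\sigma-s(q))\,z^Ta-\frac{\|z\|^2}{2t}\nabla s(q)^T(p-q)-\frac K2\|p-q\|^2,$$

$$\partial_hg(z)=(\sigma-s(q))\,h-K .$$

Since $\nabla s(p)=0$, the first two terms of $\nabla g^Ta$ are $O(\|p-q\|^2)$, uniformly for $z\in Q$ and $p\in P$. We can therefore fix $K$, independently of $p$, so that

$$\nabla g^Ta\le0,\qquad -\tfrac54K\le\partial_hg\le-\tfrac34K\qquad\text{on }Q.\tag{11}$$

Also, $g=0$ at the points of $Q$ on the line $\mathbb Ra$.

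Let $e$ be the last coordinate vector, and put

$$b_k=4^{-k},\qquad x_k=(-1)^k(a+b_ke).$$

Since $g$ is even, it suffices to check the steps with $k$ odd. The displacement is $s_k=2a+\frac54b_ke$, and $\|s_k\|\ge2\|a\|\ge2$. We have $\mathbb B(x_k,\epsilon)\subset Q$. By (11), $d_k=s_k/\|s_k\|$ is an $\epsilon$-descent direction.

With $\theta=\epsilon/\|s_k\|\le1/8$, we have

$$x_k+\epsilon d_k=-(1-2\theta)a-\big(1-\tfrac54\theta\big)b_ke .$$

The segment joining this point to $-(1-2\theta)a$ lies in $\mathbb B(-a,1/2)$. So does the segment joining $-x_{k+1}$ to $-a$. Integrating the bounds (11) on $\partial_hg$ along these segments gives

$$g(x_k+\epsilon d_k)\ge\tfrac34\cdot\tfrac{27}{32}Kb_k>\tfrac5{16}Kb_k\ge g(-x_{k+1})=g(x_{k+1}).$$

Thus rule (L) holds at every step. The accumulation points are $\pm a$. By (11) and symmetry, neither is $\epsilon$-stationary.

## 7 Conclusion

For the step $\epsilon/2$, the only obstruction to dropping the matrix bounds in [1, Theorem 1] is local invariance of the objective along a direction near a noncritical point. Without that obstruction, the method terminates for all positive definite matrices. For given $\epsilon$ and $x_1$, adding a quadratic term ensures termination for all but finitely many weights. For semialgebraic objectives the same holds with long steps, which admit the unmodified BFGS update.

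The bounds count subproblems rather than function evaluations, and they do not show that a variable metric is faster than the identity. The constants in Theorems 1 and 3, and the threshold $\sigma_0$ in Theorem 2, are not explicit. We do not know whether Lemma 4 holds for $C^\infty$ functions with a null set in place of a finite set.
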